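# A Short Proof of Correctness for the Overlapping Subgraph Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Overlapping Subgraph Estimator of Barooah, da Silva and Hespanha is a distributed algorithm for estimating vectors attached to the nodes of a graph from noisy measurements of their differences. Their main theorem says that it converges to the best linear unbiased estimate, even when run asynchronously, provided the noise covariances are all diagonal or all equal and the number of consecutive failures of each link is bounded.

We give a self-contained proof of this theorem from one inequality for weighted averages. The proof uses no iteration matrix, matrix splitting or weighted norm, and it cites no convergence theorem. When delays and the gaps between updates are bounded, it also gives an explicit geometric rate.

## 1 Introduction

Let $\mathbf G=(\mathbf V,\mathbf E)$ be a finite directed graph with a vector $x_v\in\mathbb R^k$ at each node. Each edge $e=(v,w)$ supplies a measurement

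$$\zeta_e=x_v-x_w+\epsilon_e. \tag{1}$$

The noises $\epsilon_e$ are uncorrelated, with mean zero and known positive definite covariances $P_e$. The vectors are known on a set $\mathbf R\subsetneq\mathbf V$ of *reference nodes* and must be estimated elsewhere. Throughout, every weakly connected component of $\mathbf G$ contains a reference node, since otherwise the optimal estimate is not defined.

Barooah, da Silva and Hespanha [1] introduced the *Overlapping Subgraph Estimator* (OSE) to compute the best linear unbiased estimate by local communication. Each node repeatedly solves the estimation problem on its 2-hop neighborhood, using possibly outdated boundary data. It keeps its own part of the solution and discards the rest. Theorem 1 of [1] states that this converges under bounded runs of link failures if the $P_e$ are all diagonal or all equal.

Our aim is a simple proof of that theorem. The idea is to keep the discarded values in the analysis. In each coordinate, the error of *every* locally computed value is a weighted average of errors at adjacent nodes, and the weights do not depend on which node did the computing. An improvement in the error can therefore be followed outward from the references, one edge at a time, without ever solving a local system.

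### 1.1 Motivation and Related Work

**Optimal Estimation.** Model (1) arises in sensor localization and clock synchronization. The paper [1] defers the proof of its theorem to the report [2]. It describes OSE as built on a refinement of the weighted additive Schwarz method of [3], with the covariance assumption serving to meet sufficient conditions for convergence. We have not had access to [2], so our comparison is with the approach that [1] describes.

**Schwarz Methods.** The algebraic theory of Frommer, Schwandt and Szyld [3, 4] treats matrices with nonnegative inverses. A proof along these lines has four parts: establish that nonnegativity, express the local solves as weak regular splittings, obtain a contraction in a weighted maximum norm, and invoke a convergence theorem for asynchronous iterations. The proof below needs none of them.

Shin, Zavala and Anitescu [5] treat general positive definite systems. Their asynchronous result requires a one-step contraction in the maximum norm, which they guarantee for sufficiently large overlap. OSE has no such contraction in general: far from the references, a node whose data all have the same error reproduces that error.

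Maximum principles are a classical tool for Schwarz methods; see Lions [6]. Qin [7] recently combined one with an induction over layers of subdomains to prove geometric convergence of a synchronous method on manifolds. Step 1 of our proof is the standard discrete maximum principle.

**Distributed Averaging.** Propagating a positive gap along paths, and then repeating the argument, is a standard technique for agreement algorithms and asynchronous iterations [8, Chapters 6–7], [9]. Step 2 borrows it. Carli et al. [10] analyze a different algorithm for the scalar case of (1) by reducing it to agreement with delays. To reduce OSE in that way, one would eliminate the discarded values, show that the resulting coefficients are stochastic and connect every node to a reference, and then cite an agreement theorem. Our contribution is the observation that the propagation argument applies directly if nothing is eliminated.

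### 1.2 Organization

Section 2 gives the equations for the optimal estimate. Section 3 describes the algorithm and its timing, proves the theorem (Section 3.3), and derives a rate. Section 4 concludes.

## 2 The Optimal Estimate

Two nodes are *neighbors* if an edge joins them in either direction, and distances ignore edge directions. Let $\mathcal N_v$ be the set of neighbors of $v$. For $w\in\mathcal N_v$, let $W_{vw}$ be the sum of $P_e^{-1}$ over the edges joining $v$ and $w$.

The best linear unbiased estimate $\hat x^*$ minimizes

$$\sum_{e=(v,w)\in\mathbf E}(\zeta_e-z_v+z_w)^TP_e^{-1}(\zeta_e-z_v+z_w)$$

over all $z$ with $z_v=x_v$ on $\mathbf R$. Thus $\hat x_v^*=x_v$ on $\mathbf R$, and setting the gradient to zero gives

$$\sum_{w\in\mathcal N_v}W_{vw}(\hat x_v^*-\hat x_w^*)=\beta_v\qquad(v\notin\mathbf R), \tag{2}$$

where $\beta_v=\sum_{e\text{ leaving }v}P_e^{-1}\zeta_e-\sum_{e\text{ entering }v}P_e^{-1}\zeta_e$. This is the system $\mathcal L\hat{\mathbf x}^*=\mathbf b$ of [1], written row by row. The matrix $\mathcal L$ is positive definite, because a function that vanishes on $\mathbf R$ and has zero difference across every edge is zero.

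## 3 Distributed Computation of the Optimal Estimate

### 3.1 The Overlapping Subgraph Estimator Algorithm

We recall the algorithm of [1]. Let $\mathbf V_u(h)$ be the set of nodes within distance $h$ of $u$, let $\mathbf D_u=\mathbf V_u(1)\setminus\mathbf R$, and fix $0<\lambda\le1$.

Each node $u$ holds an *estimate* $\hat x_u$ of its own variable and *copies* of the estimates of the other nodes in $\mathbf V_u(2)$. The estimate of a reference node is always its known value. All other estimates, and all copies, start from arbitrary guesses, which need not agree between nodes. An iteration of $u$ has three parts, of which a reference node performs only the last.

1. Node $u$ forms a *local vector* $(y_v)_{v\in\mathbf V_u(2)}$. For $v\notin\mathbf D_u$, the entry $y_v$ is its copy for $v$. The other entries, called *temporary values*, solve
$$\sum_{w\in\mathcal N_v}W_{vw}(y_v-y_w)=\beta_v\qquad(v\in\mathbf D_u). \tag{3}$$
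2. It updates its estimate:
$$\hat x_u\leftarrow\lambda y_u+(1-\lambda)\hat x_u. \tag{4}$$
3. It broadcasts its estimate and its copies for its neighbors, with time stamps. A receiver replaces a copy only by a more recent one.

Equations (3) are the optimal estimation equations of the 2-hop subgraph, with the nodes outside $\mathbf D_u$ as references. They have the same coefficients as (2), because that subgraph contains every edge incident on $\mathbf D_u$. Their matrix is a principal submatrix of $\mathcal L$, so they have a unique solution.

### 3.2 Asynchronous Updates and Link Failures

Number the moments at which some node iterates as *ticks* $i=0,1,2,\dots$, and let $\hat x_v^{(i)}$ be the estimate of $v$ at the start of tick $i$. As in [1], nodes do not wait indefinitely for messages, so each node iterates infinitely often. A transmission over a link either fails or arrives after a finite delay. The two directions of a link may fail separately.

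A copy for $v$ used at tick $i$ is therefore an initial guess or an estimate $\hat x_v^{(\tau)}$ with $\tau\le i$. If every link has fewer than $\ell_d$ consecutive failures, old copies disappear:

> **(F)** For every $N$, from some tick on, every copy in use is an estimate $\hat x_v^{(\tau)}$ with $\tau\ge N$.

Indeed, every link delivers, in each direction, messages sent arbitrarily late. So each neighbor $w$ of $v$ eventually receives an estimate of $v$ stamped $N$ or later, and subsequent messages pass such an estimate to each neighbor of $w$. Stored time stamps never decrease and there are finitely many nodes, so (F) follows.

### 3.3 Correctness

**Assumption 1.** *The covariances $P_e$, $e\in\mathbf E$, are all diagonal or all equal.*

**Theorem 1 (Barooah, da Silva and Hespanha [1]).** *Suppose that Assumption 1 holds and that, for some $\ell_d$, every link has fewer than $\ell_d$ consecutive failures. Then, for every $0<\lambda\le1$ and all initial guesses, the OSE algorithm, synchronous or asynchronous, satisfies $\hat x_u^{(i)}\to\hat x_u^*$ for every node $u$.*

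*Proof.* Fix a coordinate $j$. A *value of $v$* is an estimate $\hat x_v^{(i)}$ or an entry $y_v$ of any node's local vector, whether a copy or a temporary value. The *error* of a value $z$ of $v$ is $|(z-\hat x_v^*)_j|$. Let $d(v)$ be the distance from $v$ to $\mathbf R$. For each $v\notin\mathbf R$, choose a neighbor $v'$ with $d(v')=d(v)-1$.

Consider a local vector formed by a node $u$, and put $\delta_v=(y_v-\hat x_v^*)_j$. Subtracting (2) from (3) gives

$$\sum_{w\in\mathcal N_v}c_{vw}(\delta_v-\delta_w)=0\qquad(v\in\mathbf D_u), \tag{5}$$

with constants $c_{vw}>0$. For diagonal covariances, $c_{vw}=(W_{vw})_{jj}$. For equal covariances, multiply by the common covariance before taking coordinate $j$; then $c_{vw}$ is the number of edges joining $v$ and $w$.

So $\delta_v$ is the average of the neighboring $\delta_w$ with weights $p_{vw}=c_{vw}/\sum_{t\in\mathcal N_v}c_{vt}$. Let $p\in(0,1]$ be the smallest of these weights in the whole graph. If all errors in the local vector are at most $C$, then

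$$C-|\delta_v|\;\ge\;\sum_{w\in\mathcal N_v}p_{vw}\,(C-|\delta_w|)\;\ge\;p\,(C-|\delta_{v'}|)\qquad(v\in\mathbf D_u). \tag{6}$$

*Step 1: the errors are bounded.* In a local vector, let $C$ be the largest error, and among the nodes attaining it choose $v$ with least $d(v)$. If $v$ were in $\mathbf D_u$, then $v'$ would attain it too, by (6). So the largest error belongs to a copy. A copy repeats an initial guess or an estimate already formed, and (4) is a convex combination. By induction on the tick, no error ever exceeds the largest error $C_0$ of an initial guess.

*Step 2: any eventual bound improves by a fixed factor.* Here "eventually" means from some tick on. Suppose that all errors are eventually at most $C$, and call $C$ minus the error of a value its *slack*. We claim that, for each node $v$,

$$\text{eventually every value of }v\text{ has slack at least }(\lambda p)^{d(v)}C. \tag{7}$$

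We use induction on $d(v)$. A reference node has no temporary values, its estimates are exact, and by (F) its copies are eventually exact. So (7) holds on $\mathbf R$. Now let $v\notin\mathbf R$, and suppose that all values of $v'$ eventually have slack at least $s=(\lambda p)^{d(v)-1}C$.

- **(a)** By (6), all temporary values of $v$ eventually have slack at least $ps\ge\lambda ps$.
- **(b)** By (4), every sufficiently late update of $v$ then produces slack at least $\lambda\cdot ps+(1-\lambda)\cdot0$. Since $v$ updates infinitely often, its estimates eventually have slack at least $\lambda ps$.
- **(c)** By (F), the same is eventually true of its copies.

This proves (7). Hence all errors are eventually at most $\gamma C$, where

$$\gamma=1-(\lambda p)^r<1,\qquad r=\max_v d(v).$$

Starting from $C_0$ and applying Step 2 repeatedly, we find that for every $m$ all errors are eventually at most $\gamma^mC_0$. So they tend to zero, and $j$ was arbitrary. □

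*Remark 1 (Unbounded failures).* The number $\ell_d$ was used only to obtain (F). It is enough that every link deliver infinitely many messages in each direction. This holds almost surely when transmissions fail independently with a fixed probability less than one, which is the failure model simulated in [1].

*Remark 2 (Variants).* The proof applies unchanged to the $h$-hop algorithm of [1]. There the local vector is indexed by $\mathbf V_u(h)$, the set $\mathbf D_u$ is $\mathbf V_u(h-1)\setminus\mathbf R$, and (F) follows by relaying over $h$ hops. Since the initial guesses are arbitrary, a finite start-up phase, such as the flagged initialization of [1], is covered by restarting the clock when it ends.

### 3.4 Performance

Counting ticks in Step 2 gives a rate.

**Corollary 1.** *In the setting of Theorem 1, suppose that for some integer $B\ge1$:*

- *every non-reference node updates at least once in any $B$ consecutive ticks, and*
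- *every copy used at a tick $i\ge B$ is an estimate stamped $i-B$ or later.*

*Then, for each coordinate $j$, with $r$, $\gamma$ and $C_0$ as above,*

$$\big|(\hat x_u^{(i)}-\hat x_u^*)_j\big|\le\gamma^{\lfloor i/((2r+1)B)\rfloor}\,C_0\qquad\text{for all }u\text{ and }i.$$

*Proof.* Suppose that all errors are at most $C$ from tick $T$ on. Then (7) holds for the references from tick $T+B$ on. If it holds for $v'$ from a tick $T'\ge T$ on, then (a), (b) and (c) hold from ticks $T'$, $T'+B$ and $T'+2B$ on, respectively. So all errors are at most $\gamma C$ from tick $T+(2r+1)B$ on. Start with $T=0$ and $C=C_0$, and repeat. □

In synchronous rounds, where a successful message arrives before the next round, each of the two hops takes at most $\ell_d$ rounds. One may then take $B=2\ell_d$. This is a worst-case bound, and it does not explain the advantage of OSE over the Jacobi iteration observed in [1].

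## 4 Conclusions

For covariances that are all diagonal or all equal, the correctness of OSE follows from inequality (6), used once to bound the errors and once to shrink them. Because temporary values are treated on the same footing as estimates and copies, the overlap between subgraphs needs no separate analysis. Assumption 1 enters only through the scalar identity (5). That identity can fail for general covariances, and we make no claim about that case.

## Bibliography

[1] Barooah, P., da Silva, N.M., Hespanha, J.P.: Distributed optimal estimation from relative measurements for localization and time synchronization. In: DCOSS 2006, LNCS 4026 (2006) 266–281

[2] Barooah, P., da Silva, N.M., Hespanha, J.P.: Distributed optimal estimation from relative measurements: Applications to localization and time synchronization. Technical report, Univ. of California, Santa Barbara (2006)

[3] Frommer, A., Schwandt, H., Szyld, D.B.: Asynchronous weighted additive Schwarz methods. Electronic Transactions on Numerical Analysis **5** (1997) 48–61

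[4] Frommer, A., Szyld, D.B.: An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms. SIAM Journal on Numerical Analysis **39** (2001) 463–479

[5] Shin, S., Zavala, V.M., Anitescu, M.: Decentralized schemes with overlap for solving graph-structured optimization problems. arXiv:1810.00491 (2018)

[6] Lions, P.L.: On the Schwarz alternating method II: Stochastic interpretation and order properties. In: Domain Decomposition Methods, SIAM (1989) 47–70

[7] Qin, L.: The geometric convergence of a parallel domain decomposition method on manifolds. arXiv:2609.09911 (2026)

[8] Bertsekas, D.P., Tsitsiklis, J.N.: Parallel and Distributed Computation: Numerical Methods. Prentice Hall (1989)

[9] Blondel, V.D., Hendrickx, J.M., Olshevsky, A., Tsitsiklis, J.N.: Convergence in multiagent coordination, consensus, and flocking. In: 44th IEEE Conference on Decision and Control (2005)

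[10] Carli, R., Carron, A., Schenato, L., Todescato, M.: An exponential-rate consensus-based algorithms for estimation from relative measurements: implementation and performance analysis. arXiv:2611.32928
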